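\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}

\title{\Large Tight Lower Bounds on Pairwise Envy-Free\\ Makespan Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call an allocation of indivisible jobs to $m$ unrelated machines \emph{pairwise envy-free} if any two machines could remove the envy between them with a side payment, ignoring all the others. We show that this weak requirement can force the makespan to be $(1-o(1))\ln m/\ln\ln m$ times the minimum. This holds even if it is imposed only on pairs of machines whose costs agree on every job to within a factor of $1+o(1)$. The bound is tight, including its leading constant, even for full envy-freeness. On individual instances the two notions can be far apart. Given a pairwise envy-free allocation of minimum makespan, it is still NP-hard to approximate the best envy-free makespan within a factor of $(1-\varepsilon)\ln m/\ln\ln m$, for every fixed $\varepsilon>0$.
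\end{abstract}

\section{Introduction}

Suppose that a manager divides a set of indivisible tasks among workers with different skills, and wants the last task finished as early as possible. She could try to publish a list of wages under which no worker prefers the tasks and wage of a colleague. She could also promise much less: whenever two workers compare their assignments, there is some payment from one to the other after which neither of the two wants to trade places. The payments for different pairs need not be consistent with any list of wages. This paper asks whether the weaker promise lets her guarantee an earlier finish.

The stronger promise is \emph{envy-freeness} \cite{foley}, and the finishing time is the \emph{makespan}. Hartline et al.\ \cite{himsz} were the first to study how the two conflict on $m$ unrelated machines. They showed that the worst-case ratio between the best envy-free makespan and the minimum makespan lies between $2-1/m$ and $(m+1)/2$. Cohen et al.\ \cite{cffko} improved these bounds to $\Omega(\log m/\log\log m)$ and $O(\log m)$. Fiat and Levavi \cite{fl} modified the instance of \cite{cffko} and claimed a lower bound of $\Omega(\log m)$. Feldman et al.\ \cite{fgnp} note that this proof has an error, and we do not use it. They also show that weakening the fairness requirement can help a great deal: for proportionality with payments, the ratio is only $3/2$.

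The arguments in \cite{cffko} and \cite{fl} rest on a single trade, in which every machine passes its jobs to the next one along a cycle through all $m$ machines. Trades between two machines reveal nothing. In both instances the allocation of minimum makespan already keeps the weaker promise, which we call \emph{pairwise envy-freeness}. It is therefore natural to suspect that long cycles are the whole difficulty, and that pairwise envy-freeness, like proportionality, costs only a constant factor. To our knowledge this question has not been considered.

Our main result is that long cycles are not needed. Pairwise envy-freeness can force a ratio of $(1-o(1))\ln m/\ln\ln m$, even when only nearly identical machines compare their assignments (Section~\ref{sec:lower}). This strengthens the lower bound of \cite{cffko} by weakening its hypothesis. Section~\ref{sec:hard} uses the same matrix to separate the two notions on individual instances. There the best pairwise envy-free makespan is $1$, while it is NP-hard to tell whether the best envy-free makespan is $1$ or at least $(1-o(1))\ln m/\ln\ln m$. Cohen et al.\ observed a hardness factor of $3/2$ for the best envy-free makespan and left its approximability open. To show that our two lower bounds are sharp, Section~\ref{sec:upper} gives a self-contained upper bound. It matches the first up to a factor of $1+o(1)$ and the second up to a factor of $2+o(1)$.

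The idea behind the main result comes from truthful mechanism design. Saks and Yu \cite{sy} proved that for a convex set of types and finitely many outcomes, the inequalities for cycles of length two imply those for all cycles. See \cite{abhm,kl} for extensions, \cite{ms} for discrete domains, and Archer and Kleinberg \cite{ak} for the local-to-global view that we borrow. We fill in the long cycle with a fine mesh of additional machines, which plays the role of the convex set. The obstacle is that these machines can also do work, so too many of them would destroy the instance. We therefore prove a finite version of the Saks--Yu theorem with a polynomial error term (Lemma~\ref{lem:grid}), which shows that polylogarithmically many suffice. A result in a similar spirit, for social welfare in cake cutting on a graph, is due to Abebe, Kleinberg and Parkes \cite{akp}.

\section{Preliminaries}

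An instance consists of $m$ machines, a finite set of jobs, and a \emph{cost matrix} with finite entries $c_{i,j}\ge0$. We write $c_i$ for the row of machine $i$. For any row $v$ and set of jobs $S$, let $v(S)=\sum_{j\in S}v_j$. An \emph{allocation} $A$ partitions the jobs into possibly empty \emph{bundles} $A_1,\dots,A_m$, and a \emph{partial allocation} does so for a subset of the jobs. The \emph{load} of machine $i$ is $c_i(A_i)$, and the \emph{makespan} is the largest load. We write $H_k=1+\frac12+\dots+\frac1k$.

We call $A$ \emph{envy-free} if there are payments $p_1,\dots,p_m$ such that
\begin{equation}\label{eq:ef}
p_i-c_i(A_i)\ge p_k-c_i(A_k)
\end{equation}
for all machines $i,k$. The \emph{saving} from moving the bundle of $i$ to $k$ is
$$
s(i,k)=c_i(A_i)-c_k(A_i).
$$
The saving of a path or cycle of machines is the sum of the savings of its steps. A (partial) allocation is \emph{locally efficient} if no permutation of its bundles lowers the total cost, or equivalently if no cycle has positive saving. We use the following characterization \cite{aragones,himsz}.

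\begin{theorem}\label{thm:char}
An allocation is envy-free if and only if it is locally efficient.
\end{theorem}

Machines $i$ and $k$ \emph{can settle} if some two numbers $p_i,p_k$ satisfy (\ref{eq:ef}) for both $(i,k)$ and $(k,i)$. These two inequalities bound $p_i-p_k$ from below and from above, and they are compatible exactly when
\begin{equation}\label{eq:pair}
s(i,k)+s(k,i)\le0.
\end{equation}
An allocation is \emph{pairwise envy-free} if every two machines can settle. Every envy-free allocation is pairwise envy-free. Finally, $i$ and $k$ are \emph{$\varepsilon$-similar} if $c_{i,j}\le(1+\varepsilon)c_{k,j}$ and $c_{k,j}\le(1+\varepsilon)c_{i,j}$ for every job $j$.

\section{Main Result: Lower Bound on Pairwise Envy-Free Makespan Approximation}\label{sec:lower}

Fix an integer $T\ge3$, the makespan that we wish to rule out. Let
$$
q=\lceil\sqrt{\ln T}\,\rceil,\qquad \beta=1-\frac1q,\qquad L=\lceil q\beta^{-2}(TH_T+qT+2)\rceil,\qquad h=L+T+1.
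$$
We also need the following integers. Each is bounded by a fixed power of $T$, and we make no attempt to optimize them:
\begin{gather*}
M=L+1,\qquad Q=qTL,\qquad K=qTM,\qquad B=qTQM,\\
F=(h-2)K^2,\qquad N=F(6B)^9,\qquad R=q(3qTFN^2+1).
\end{gather*}
For $d\ge0$, let $f(d)$ be $1/q+\beta^{d+1}$ rounded up to a multiple of $1/Q$. Then $f(0)=1$, $1/q\le f(d)\le1$, and
\begin{equation}\label{eq:f}
f(d)-f(d+1)\ge\frac{\beta^{d+1}}q-\frac1Q.
\end{equation}

The jobs are divided into \emph{levels} $1,\dots,L$, and level $t$ has $n_t=\lfloor R\beta^{t-L}\rfloor$ identical jobs. Showing one column for each level, define the rows $v_1,\dots,v_h$ by
$$
\left(\begin{array}{c}v_1\\v_2\\v_3\\\vdots\\v_L\\\hline v_{L+1}\\v_{L+2}\\\vdots\\v_h\end{array}\right)=
\left(\begin{array}{ccccc}
1&M&M&\dots&M\\
f(1)&1&M&\dots&M\\
f(2)&f(1)&1&\dots&M\\
\vdots&\vdots&\vdots&\ddots&\vdots\\
f(L-1)&f(L-2)&f(L-3)&\dots&1\\\hline
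1&1&1&\dots&1\\
2&2&2&\dots&2\\
\vdots&\vdots&\vdots&&\vdots\\
T+1&T+1&T+1&\dots&T+1
\end{array}\right).
$$
For $t\le L$ there are $n_t$ \emph{main machines} of level $t$, each with row $v_t$. For each $t>L$ there is one \emph{slow machine} with row $v_t$. Up to this point the instance is a variant of the one in \cite{cffko}, with jobs and machines grouped into levels.

We now add the mesh. Draw a convex polygon $P_1\dots P_h$ and cut it into $h-2$ triangles by the diagonals from $P_h$. Attach the row $v_t$ to the point $P_t$, and attach a row to every other point by interpolating affinely within each triangle. Using lines parallel to the sides, cut each triangle into $K^2$ congruent triangles called \emph{faces}, and cut each face into $N^2$ congruent triangles called \emph{cells}. There are $F$ faces in all. At every vertex of a cell other than $P_1,\dots,P_h$, place one \emph{mesh machine}, whose costs are given by the row attached to that point. Let $m_T$ be the total number of machines.

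\begin{lemma}\label{lem:basic}
This instance has the following properties.
\begin{enumerate}
\item All costs lie in $[1/q,M]$, and the minimum makespan is $1$.
\item Machines whose rows are attached to points of the same face are $(1/T)$-similar.
\item If the makespan is at most $T$, then every machine holds at most $qT$ jobs, and at most $R/q-1$ jobs are not on main machines.
\item Both $m_T$ and the number of main machines are $e^{(1+o(1))T\ln T}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every row is a convex combination of $v_1,\dots,v_h$. This gives the range of the costs, and shows that a job of level $L$ costs at least $1$ everywhere. Giving each main machine one job of its own level yields makespan $1$. This proves the first property.

Within a face the cost of a job varies by at most $M/K=1/(qT)$, which gives the second. The third holds because all costs are at least $1/q$ and there are at most $3FN^2$ slow and mesh machines. For the fourth, both numbers lie between $\beta^{1-L}$ and $T^{O(1)}\beta^{-L}$. Since $q\to\infty$ and $q=o(\ln T)$, we have $L\ln(1/\beta)=(1+o(1))T\ln T$.
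\end{proof}

\begin{theorem}\label{thm:main}
In this instance, any allocation in which every two $(1/T)$-similar machines can settle has makespan greater than $T$.
\end{theorem}

The proof uses two lemmas. The first adapts the shifting argument of \cite{cffko}. It finds a long cycle with positive saving in any allocation of small makespan.

\begin{lemma}\label{lem:cycle}
Suppose that the makespan is at most $T$ and that at most $R/q-1$ jobs are not on main machines. Then there are main or slow machines $i_1,\dots,i_h$, with rows $v_1,\dots,v_h$, such that $A_{i_h}=\emptyset$ and
$$
\sum_{t=1}^{h-1}s(i_t,i_{t+1})\ge1.
$$
\end{lemma}

\begin{proof}
For $t\le L$, choose $i_t$ uniformly at random among the main machines of level $t$. For $t>L$, let $i_t$ be the slow machine with row $v_t$. Machine $i_h$ is empty, since every job costs it $T+1$.

Let $y_{t,k}$ be the total number of jobs of level $k$ on main machines of level $t$. It is zero for $t<k$, because $M>T$. For $k\le t<L$, inequality (\ref{eq:f}) shows that moving a job of level $k$ from $i_t$ to $i_{t+1}$ saves at least $\beta^{t-k+1}/q-1/Q$. For $t=L$ it saves $f(L-k)-1\ge\beta^{L-k+1}/q-1$. Each machine holds at most $qT$ jobs, so
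$$
\mathbb E\sum_{t=1}^{L}s(i_t,i_{t+1})\ \ge\ \frac\beta q\sum_{k=1}^L\sum_{t=k}^L\frac{y_{t,k}\,\beta^{t-k}}{n_t}-\frac{qTL}Q-qT.
$$
We have $\beta^{t-k}/n_t\ge1/(R\beta^{k-L})$ and
$$
\sum_{t=k}^Ly_{t,k}\ge n_k-\frac Rq+1\ge R\beta^{k-L}-\frac Rq\ge\beta\cdot R\beta^{k-L}.
$$
Each inner sum is therefore at least $\beta$, and the expectation is at least $L\beta^2/q-1-qT\ge TH_T+1$. Fix a choice of machines that attains at least this value.

For $1\le r\le T$, machine $i_{L+r}$ holds at most $T/r$ jobs, and each costs $1$ more on the next machine. These remaining steps lose at most $TH_T$ in total.
\end{proof}

The second lemma is our finite form of the Saks--Yu theorem. What matters is that its bound is polynomial in $B$ and does not depend on $N$.

\begin{lemma}\label{lem:grid}
Let $B$ and $N$ be any positive integers, and let $\Delta=\{z\in\mathbb Z^2:z_1,z_2\ge0,\ z_1+z_2\le N\}$. Suppose that $g:\Delta\to\{-B,\dots,B\}^2$ satisfies
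$$
(g(z)-g(z'))\cdot(z-z')\le0\qquad\text{for all }z,z'\in\Delta.
$$
If $z^0,z^1,\dots,z^{3N}=z^0$ lists the boundary points of $\Delta$ in either cyclic order, then
$$
\sum_{r=0}^{3N-1}g(z^r)\cdot(z^r-z^{r+1})\le(5B)^9.
$$
\end{lemma}

\begin{proof}
We first assign to every two values $a,a'$ of $g$ a threshold $\delta(a,a')=-\delta(a',a)$ such that
\begin{equation}\label{eq:threshold}
(a-a')\cdot z\le\delta(a,a')\le(a-a')\cdot z'\qquad\text{whenever }g(z)=a,\ g(z')=a',
\end{equation}
and
\begin{equation}\label{eq:line}
\delta(a,a')+\delta(a',a'')+\delta(a'',a)=0\qquad\text{whenever }a,a',a''\text{ lie on a line}.
\end{equation}
Set $\delta(a,a)=0$. Two distinct values lie on exactly one line, so we may treat each line separately. List the values on a line as $a_i=a_1+\lambda_ie$, where $e$ is a direction vector and $\lambda_1<\lambda_2<\cdots$. Let $\tau_r=\min\{e\cdot z:g(z)=a_r\}$. If $g(z)=a_j$, $g(z')=a_i$ and $i\le r<j$, then the hypothesis on $g$ gives
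$$
e\cdot z\le\tau_r\le e\cdot z'.
$$
Put $\pi_j=\sum_{r<j}(\lambda_{r+1}-\lambda_r)\tau_r$ and $\delta(a_j,a_i)=\pi_j-\pi_i$. Multiplying the last display by $\lambda_{r+1}-\lambda_r$ and summing over $i\le r<j$ proves (\ref{eq:threshold}) for $(a_j,a_i)$. Negating it proves (\ref{eq:threshold}) for $(a_i,a_j)$. Equation (\ref{eq:line}) is immediate, also when values repeat.

Next define
$$
\omega(z,z')=g(z)\cdot z-g(z')\cdot z'-\delta(g(z),g(z')).
$$
Then $\omega(z',z)=-\omega(z,z')$, and (\ref{eq:threshold}) gives
\begin{equation}\label{eq:omega}
g(z)\cdot(z-z')\le\omega(z,z')\le g(z')\cdot(z-z').
\end{equation}
By the left inequality, it suffices to bound the sum of $\omega$ around the boundary. Cut the triangle into its $N^2$ cells and orient them all like the boundary. Interior edges cancel, so the sum around the boundary equals the total of the sums around the cells.

The sum around a cell whose vertices have values $a,a',a''$ is $-\delta(a,a')-\delta(a',a'')-\delta(a'',a)$. By (\ref{eq:line}) it is zero if these values lie on a line. Call the other cells \emph{bad}. Two vertices of a cell differ by at most $1$ in each coordinate, so by (\ref{eq:omega}) a bad cell contributes at most $6B$.

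It remains to count the bad cells. Fix values $a,a',a''$ that do not lie on a line, and let $z,z',z''$ be the corresponding vertices of a cell. By (\ref{eq:threshold}),
$$
(a-a')\cdot z\le\delta(a,a')\le(a-a')\cdot z'\le(a-a')\cdot z+4B.
$$
Thus the integer $(a-a')\cdot z$ has at most $4B+1$ possible values, and likewise so does $(a-a'')\cdot z$. These two integers determine $z$, because $a-a'$ and $a-a''$ are linearly independent. A point belongs to at most six cells, and there are at most $(2B+1)^6$ triples of values. The total is therefore at most
$$
6B\cdot6\,(4B+1)^2(2B+1)^6\le(5B)^9.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that the makespan is at most $T$ and that every two $(1/T)$-similar machines can settle. By Lemma~\ref{lem:basic}(3) we may apply Lemma~\ref{lem:cycle}. Place the resulting machine $i_t$ at the point $P_t$. Every vertex of a cell now carries one machine, and we identify the vertex with that machine. By Lemma~\ref{lem:basic}(2), any two machines in the same face satisfy (\ref{eq:pair}). Let $S$ be the saving of the cycle that visits all the machines on the boundary of the polygon, in the direction $P_1,P_2,\dots,P_h,P_1$. We show that $S\ge1$ and that $S<1$.

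For the first inequality, let $w_0,\dots,w_{KN}$ be the machines on the side from $P_t$ to $P_{t+1}$, with indices $t$ taken modulo $h$. Put $\phi_r=(v_t-v_{t+1})(A_{w_r})$. Then
$$
s(w_r,w_{r+1})=\frac{\phi_r}{KN},\qquad s(w_{r+1},w_r)=-\frac{\phi_{r+1}}{KN},
$$
so (\ref{eq:pair}) gives $\phi_r\le\phi_{r+1}$. The saving along this side is thus at least $\phi_0=s(i_t,i_{t+1})$. Since $A_{i_h}$ is empty, $s(i_h,i_1)=0$, and Lemma~\ref{lem:cycle} gives $S\ge1$.

For the second inequality, consider a face whose corners have rows $u_0,u_1,u_2$. Index its machines by $z\in\Delta$, so that machine $z$ has the row
$$
u_0+\frac{z_1}N(u_1-u_0)+\frac{z_2}N(u_2-u_0).
$$
Define
$$
g(z)=QK\cdot\big((u_1-u_0)(A_z),\ (u_2-u_0)(A_z)\big).
$$
Each of $K(u_1-u_0)$ and $K(u_2-u_0)$ is a difference of two of the rows $v_t$, so its entries are multiples of $1/Q$ of absolute value at most $M$. As $|A_z|\le qT$, it follows that $g(z)\in\{-B,\dots,B\}^2$. Moreover,
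$$
s(z,z')=\frac{g(z)\cdot(z-z')}{QKN}.
$$
Hence (\ref{eq:pair}) is exactly the hypothesis of Lemma~\ref{lem:grid}, and the saving around the boundary of the face is at most $(5B)^9/N$.

Sum this bound over all $F$ faces, oriented like the polygon. The sides on the boundary of the polygon contribute $S$. Each of the at most $3F/2$ other sides is traversed once in each direction. If such a side has machines $w_0,\dots,w_N$ and end rows $u,u'$, its two traversals together contribute
$$
\frac1N\sum_{r=0}^{N-1}\Big((u-u')(A_{w_r})-(u-u')(A_{w_{r+1}})\Big)
=\frac{(u-u')(A_{w_0})-(u-u')(A_{w_N})}N\ge-\frac{2B}N.
$$
Therefore $S\le F\big((5B)^9+3B\big)/N<1$, a contradiction.
\end{proof}

\begin{cor}\label{cor:lower}
For every sufficiently large $m$ there is an instance with $m$ machines and minimum makespan $1$ in which every pairwise envy-free allocation has makespan at least $(1-o(1))\ln m/\ln\ln m$. This remains true if only $\varepsilon_m$-similar machines must be able to settle, where $\varepsilon_m=(1+o(1))\ln\ln m/\ln m$.
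\end{cor}

\begin{proof}
Take the largest $T$ with $m_T\le m$. By Lemma~\ref{lem:basic}(4), $T=(1+o(1))\ln m/\ln\ln m$. Add $m-m_T$ machines on which every job costs $T+1$. They are empty in any allocation of makespan at most $T$, so Theorem~\ref{thm:main} applies with $\varepsilon_m=1/T$.
\end{proof}

\section{Hardness of Approximating the Best Envy-Free Makespan}\label{sec:hard}

Without the mesh, no pair of machines need notice the long cycle. We now arrange that the cycle can be blocked exactly when a given formula has a solution.

\begin{theorem}\label{thm:hard}
For every fixed $\varepsilon>0$, it is NP-hard to distinguish instances that have an envy-free allocation of makespan $1$ from instances in which every envy-free allocation has makespan greater than $(1-\varepsilon)\ln m/\ln\ln m$. This holds even when the minimum makespan is $1$ and a pairwise envy-free allocation attaining it is given.
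\end{theorem}

\begin{proof}
We reduce from not-all-equal 3-satisfiability, which is NP-complete \cite{schaefer}. A \emph{solution} of a formula is a truth assignment under which every clause has both a true and a false literal. Let the formula have length $\ell$ and $\nu$ variables. We may assume that $\ell$ is large.

Let $\mathcal C$ consist of the following sets of literals: $\{x,\neg x\}$ for each variable $x$, each clause, and each clause with all its literals negated. A set of literals that meets every member of $\mathcal C$ is a \emph{transversal}. The true literals of a solution form a transversal, and so do its false literals. If there is no solution, every transversal has at least $\nu+1$ literals.

Take the least $T\ge3$ with $T\ln T\ge4\ln\ell$, and let $k=(\nu+1)T$. Start with the jobs of Section~\ref{sec:lower}, which we now call \emph{ordinary}, and with the main and slow machines. Omit the mesh, and make three additions.
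\begin{enumerate}
\item Add copies of the last slow machine until there are $2k$ slow machines.
\item For each literal add $k$ jobs, called its \emph{tokens}. A token costs $0$ on slow machines and $M$ on main machines.
\item For each $C\in\mathcal C$ add $2k\nu+1$ machines, called \emph{inspectors} of $C$. On these, ordinary jobs and tokens of literals in $C$ cost $M$, and all other tokens cost $0$.
\end{enumerate}
There are $\ell^{4+o(1)}$ main machines and $O(\ell^3T)$ other machines. So the construction takes polynomial time, and $T=(1+o(1))\ln m/\ln\ln m$.

Give each main machine one job of its own level, and give all the tokens to one slow machine. The makespan is $1$, which is optimal because of the jobs of level $L$. No swap lowers the total cost. A swap within a level changes nothing, a swap between different levels incurs a cost $M\ge2$, and a machine that is not main has load $0$ and pays at least $1$ for any ordinary job. Hence this allocation is pairwise envy-free.

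Suppose that the formula has a solution. Allocate the ordinary jobs as above. Give $k$ slow machines one token of each true literal, and give the other $k$ one token of each false literal. The makespan is $1$. Pay $t$ to each main machine of level $t$, pay $L$ to each slow machine, and pay $0$ to each inspector. All utilities are nonnegative and all payments are less than $M$, so no machine envies an inspector or a bundle that would cost it at least $M$. In particular an inspector envies no one, since every slow machine holds a transversal. A main machine of level $t$ has utility $t-1$. It could envy only a main machine of a lower level, but such a machine is paid at most $t-1$. A slow machine has utility $L$, which is the largest payment. Thus the allocation is envy-free.

Now suppose that there is no solution, and consider an allocation of makespan at most $T$. There are $2k\nu$ tokens, so at most $2k\nu/(\nu+1)=2k-2T$ slow machines hold a transversal. Only $T$ slow machines are not copies of the last one. Therefore some copy of the last one, which we call $i_h$, holds no token of any literal in some $C\in\mathcal C$. Inspectors hold no ordinary jobs, and the inspectors of $C$ outnumber the tokens. So one of them, say $i_0$, is empty.

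At most $TH_T\le R/q-1$ ordinary jobs are not on main machines. Apply Lemma~\ref{lem:cycle} to the ordinary jobs, using our $i_h$ as the last slow machine, and consider the cycle $i_0,i_1,\dots,i_h,i_0$. It saves at least $1$ on the ordinary jobs. Main machines hold no tokens, so every token that moves goes from a slow machine to another slow machine, or from $i_h$ to $i_0$. In either case it costs $0$ both before and after. The cycle has positive saving, so by Theorem~\ref{thm:char} the allocation is not envy-free.
\end{proof}

\section{A Matching Upper Bound}\label{sec:upper}

It remains to show that the preceding bounds are sharp.

\begin{theorem}\label{thm:upper}
Given any allocation, one can compute in polynomial time an envy-free allocation whose makespan is larger by a factor of at most $(1+o(1))\ln m/\ln\ln m$.
\end{theorem}

We follow the framework of \cite{cffko}. Scale the given makespan to $1$ (the case of makespan $0$ is trivial) and regard each nonempty bundle as a single job. There are now at most $m$ jobs, and any $n$ of them can be placed on distinct machines at total cost at most $n$. We allocate them in rounds. Since costs are additive, the machine-by-machine union of locally efficient partial allocations of disjoint sets of jobs is locally efficient. Our comparison of a machine's bundles across rounds is the one used for iterated matchings by Brustle et al.\ \cite{bdnsv}.

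A \emph{$\theta$-matching} of a family of disjoint nonempty bundles places some of them on distinct machines and rejects the rest, so as to minimize the total cost plus a penalty of $\theta$ for each rejection. A partial allocation is \emph{$\theta$-stable} if it is a $\theta$-matching of its own nonempty bundles. It then remains stable for every larger penalty.

\begin{lemma}\label{lem:matching}
\begin{enumerate}
\item The placed bundles of a $\theta$-matching form a $\theta$-stable, locally efficient partial allocation. Each costs its machine at most $\theta$, and at most what any rejected bundle would cost that machine.
\item The union of a $\theta$-stable and a $\theta'$-stable partial allocation of disjoint sets of jobs is $(\theta+\theta')$-stable.
\item When a bundle is added to the family, a $\theta$-matching can be updated in polynomial time so that rejected bundles stay rejected and at most one more is rejected.
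\end{enumerate}
\end{lemma}

\begin{proof}
If the first statement failed, we could improve the matching by rearranging the placed bundles, rejecting some of them, or exchanging one for a rejected bundle.

For the second, any other way of placing or rejecting the united bundles induces one for each of the two parts, with no more rejections in either. Add the two optimality inequalities.

For the third, regard the machines as slots, and model rejection by giving each bundle a private slot of cost $\theta$. Take the symmetric difference of the old matching and any new optimal matching. The component of the new bundle is a path. Every other component covers the same bundles in both matchings, so by optimality it has the same cost in both. Switching the old matching along the path alone is therefore optimal. Every slot on the path except the last is adjacent to two bundles, and so is not private.
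\end{proof}

\begin{lemma}\label{lem:round}
Let $T\ge3$ be an integer, let $\kappa=\lceil\log_2(2T^2)\rceil$, and let $0<\theta\le T$. Any $n$ jobs can be divided into two locally efficient partial allocations $X,Y$ and a set $D$ of at most $ne^{\kappa+2-\theta}$ deferred jobs, such that every machine $i$ satisfies
$$
c_i(Y_i)\le2\kappa,\qquad c_i(X_i)\le\theta,\qquad c_i(X_i)\le c_{i,j}\ \text{ for all }j\in D.
$$
\end{lemma}

\begin{proof}
Consider any $n'$ jobs, each as a bundle of its own. Let $G_k$ be the value of a $(k/T)$-matching of them, and let $r_k$ be its number of rejections. Then $G_0=0$, $G_k\le n'$ and $G_{k-1}\le G_k-r_k/T$. Hence $\sum_{k=1}^{\kappa T}r_k\le Tn'$. Put $\gamma=T/(T+1)$. Since $\gamma^T\le1/2$,
$$
\sum_{k=1}^{\kappa T}\gamma^k=T(1-\gamma^{\kappa T})\ge T\Big(1-\frac1{2T^2}\Big).
$$
So some $k$ with $1\le k\le\kappa T$ has $r_k\le n'\gamma^k/(1-1/(2T^2))$.

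Apply such a matching to the $n$ given jobs, then another to the rejected jobs, and so on. Stop just before the sum $\sigma$ of the penalties would exceed $\theta$. Then $\sigma>\theta-\kappa$, and there are at most $T^2$ steps. By Lemma~\ref{lem:matching}, the union $U$ of the placements is $\theta$-stable. Its bundles have at most $T^2$ jobs each. Since $(1-1/(2T^2))^{T^2}\ge1/2$ and $\gamma^T\le e^{-1+1/T}$, the number $n_0$ of leftover jobs satisfies
$$
n_0\le2n\gamma^{T\sigma}\le2ne^{1-\sigma}\le ne^{\kappa+2-\theta}.
$$

We now maintain a $\theta$-matching, initially $U$, and a sequence of $\kappa$ \emph{filters}. Each filter is a $2$-matching of single jobs and is initially empty. All updates use Lemma~\ref{lem:matching}(3). Put the leftover jobs in a queue, and repeat the following until the queue is empty.
\begin{enumerate}
\item Move a job from the queue to the first filter. A job newly rejected by a filter is added to the next filter. A job newly rejected by the last filter is added to the $\theta$-matching as a bundle of its own.
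\item If the $\theta$-matching rejects one of these added jobs, that job is deferred. If it rejects a bundle of $U$, delete that bundle from its family, which preserves optimality, and put the jobs of the bundle in the queue.
\end{enumerate}
No job enters the queue twice, so the process ends. Let $x$ be the number of jobs rejected by the last filter. The $\theta$-matching makes at most $x$ rejections, so $|D|\le x$ and at most $n_0+T^2x$ jobs enter the queue. A $2$-matching of $n'$ jobs has value at most $n'$, so it rejects at most half of them. It follows that $x\le(n_0+T^2x)/(2T^2)$, and hence $|D|\le x\le n_0$.

Let $X$ be the final placement of the $\theta$-matching, and let $Y$ be the union of the final placements of the filters. Lemma~\ref{lem:matching}(1) gives the remaining claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\rho=\lfloor T/\ln^2T\rfloor$. In round $r=1,\dots,\rho$, apply Lemma~\ref{lem:round} with $\theta=T/r$ to the jobs not yet allocated. The number of jobs that remain is at most
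$$
m\exp\big(\rho(\kappa+2)-TH_\rho\big)=m\exp\big(-(1+o(1))T\ln T\big).
$$
This is less than $1$ for a suitable $T=(1+o(1))\ln m/\ln\ln m$. The union of all the partial allocations is then a locally efficient allocation of all the jobs, so it is envy-free. It is found by solving polynomially many minimum-cost matching problems.

Fix a machine $i$. Its bundles $Y_i$ cost at most $2\kappa\rho=o(T)$ in total. If it receives any nonempty bundle $X_i$, let $r$ be the last round in which it does, and let $j$ be a job in that bundle. That bundle costs at most $T/r$. Job $j$ was deferred in every earlier round, so each earlier bundle $X_i$ costs at most $c_{i,j}\le T/r$. The bundles $X_i$ thus cost at most $T$ in total, and the load of $i$ is at most $(1+o(1))T$.
\end{proof}

\begin{cor}
On $m$ machines, the worst-case ratio between the best pairwise envy-free makespan and the minimum makespan is $(1+o(1))\ln m/\ln\ln m$, and so is the corresponding ratio for envy-freeness. Unless $P=NP$, the best factor within which the optimal envy-free makespan can be approximated in polynomial time is $\Theta(\log m/\log\log m)$.
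\end{cor}

\begin{proof}
Every envy-free allocation is pairwise envy-free, so the first statement follows from Corollary~\ref{cor:lower} and Theorem~\ref{thm:upper}. For the second, the lower bound is Theorem~\ref{thm:hard}. Lenstra, Shmoys and Tardos \cite{lst} compute in polynomial time an allocation whose makespan is at most twice the minimum. Applying Theorem~\ref{thm:upper} to it gives a factor of $(2+o(1))\ln m/\ln\ln m$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{akp} R. Abebe, J. Kleinberg and D. Parkes. Fair division via social comparison. AAMAS, 2017. arXiv:1611.06589.

\bibitem{aragones} E. Aragones. A derivation of the money Rawlsian solution. \emph{Social Choice and Welfare}, 1995.

\bibitem{ak} A. Archer and R. Kleinberg. Truthful germs are contagious: a local-to-global characterization of truthfulness. ACM EC, 2008.

\bibitem{abhm} I. Ashlagi, M. Braverman, A. Hassidim and D. Monderer. Monotonicity and implementability. \emph{Econometrica}, 2010.

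\bibitem{bdnsv} J. Brustle, J. Dippel, V. V. Narayan, M. Suzuki and A. Vetta. One dollar each eliminates envy. ACM EC, 2020. arXiv:1912.02797.

\bibitem{cffko} E. Cohen, M. Feldman, A. Fiat, H. Kaplan and S. Olonetsky. Envy-free makespan approximation. ACM EC, 2010. arXiv:0909.1072.

\bibitem{fgnp} M. Feldman, J. Garg, V. V. Narayan and T. Ponitka. Proportionally fair makespan approximation. AAAI, 2025. arXiv:2412.08572.

\bibitem{fl} A. Fiat and A. Levavi. Tight lower bounds on envy-free makespan approximation. arXiv:1205.1786, 2012.

\bibitem{foley} D. Foley. Resource allocation and the public sector. \emph{Yale Economic Essays}, 1967.

\bibitem{himsz} J. Hartline, S. Ieong, A. Mu'alem, M. Schapira and A. Zohar. Multi-dimensional envy-free scheduling mechanisms. Technical Report 1144, The Hebrew University, 2008.

\bibitem{kl} A. Kushnir and L. Lokutsievskiy. When is a monotone function cyclically monotone? \emph{Theoretical Economics} 16, 2021.

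\bibitem{lst} J. K. Lenstra, D. B. Shmoys and \'E. Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Mathematical Programming} 46, 1990.

\bibitem{ms} A. Mu'alem and M. Schapira. Mechanism design over discrete domains. ACM EC, 2008.

\bibitem{sy} M. Saks and L. Yu. Weak monotonicity suffices for truthfulness on convex domains. ACM EC, 2005.

\bibitem{schaefer} T. J. Schaefer. The complexity of satisfiability problems. STOC, 1978.

\end{thebibliography}

\end{document}
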